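# When Is the Gödel Trick Complete? Lighter Noise Explores Better

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gödel Trick adds noise to gradient ascent on Gödel logic so that the search can leave local optima. We ask whether it does: given a satisfiable formula and unlimited time, is a solution sampled with probability one? For symmetric log-concave noise the answer depends on the tail, and lighter tails do better. Uniform noise solves every satisfiable formula in finite expected time, from any start at which no proposition is already certain. Logistic noise gives every assignment positive probability at every step, yet it can fail forever on a Horn 2-CNF, with probability arbitrarily close to one. Gaussian noise solves every satisfiable 2-CNF but fails on a Horn 3-CNF. In general, let $H(x)=-\log P(\epsilon>x)$. For unbounded noise such that $H(2x)/H(x)$ has a limit, the method is complete exactly when that limit is infinite. All results hold for every constant learning rate.

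| Noise | Tail condition | 2-CNF | All formulas |
|---|---|---|---|
| Uniform | bounded support | complete | complete |
| Density $\propto e^{-\cosh x}$ | $H(2x)/H(x)\to\infty$ | complete | complete |
| Gaussian | $H(2x)/H(x)$ bounded, $H'$ unbounded | complete | fails on a Horn 3-CNF |
| Logistic, Laplace | $H'$ bounded | fails on a Horn 2-CNF | fails |

*Table 1: The tail of the noise decides whether the Gödel Trick eventually finds a solution.*

## 1 Introduction

Neurosymbolic systems often have to search a discrete space using gradients. Daniele and van Krieken (2025) showed that Gödel logic suits this task, because each gradient step acts on one literal of one violated clause. The resulting search can cycle, so they introduced the *Gödel Trick* (GT), which perturbs the truth values with fresh noise before every step. In their SAT experiments, uniform noise outperformed logistic noise on most benchmark families. They cautioned that local optima may persist, and left other distributions for future work.

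A basic question about a randomized search procedure is whether it eventually succeeds (Hoos 1999). For GT there is a tempting answer. Logistic and Gaussian noise can produce any assignment at any time, so they should succeed. Bounded noise can fix the sign of a proposition, so it should get stuck.

We show that both expectations are wrong. A mistaken truth value of magnitude $M$ can be *reinforced* when one noise term of size $M$ flips it, because the gradient may then push it further from zero. It is *corrected* only when the gradient reaches it through a clause that it violates. This may require many noise terms of size about $M/2$ at the same step. With very light tails, the many moderate deviations are more likely than the single large one. With Gaussian or logistic tails they need not be, and a mistake can deepen forever.

We make three contributions, summarized in Table 1: (i) we prove that GT is complete on all formulas when the noise is bounded or has sufficiently thin tails; (ii) we construct Horn formulas on which it fails forever whenever $H(2x)/H(x)$ is bounded; (iii) we determine exactly which symmetric log-concave distributions are complete on 2-CNF.

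Section 4 proves the positive results, Section 5 proves the negative ones, and Section 6 combines them.

## 2 Background and notation

For a formula $\varphi$ on $n$ propositions and $z\in\mathbb R^n$, the Gödel value $\mathcal G(\varphi;z)$ is computed by reading $\lnot,\land,\lor$ as $-,\min,\max$. For a literal $l$ we write $z(l)$ for its value, so $z(\lnot p)=-z(p)$. If no coordinate is zero, then $\mathcal G(\varphi;z)>0$ exactly when the signs of $z$ satisfy $\varphi$ (Daniele and van Krieken 2025, Proposition 1).

Fix a learning rate $\lambda>0$ and a start $\mu_1\in\mathbb R^n$. At step $t\ge 1$, GT draws $z_t=\mu_t+\epsilon_t$, where all noise coordinates are independent copies of a variable $\epsilon$. It stops if $\mathcal G(\varphi;z_t)>0$. Otherwise it sets
$$\mu_{t+1}=\mu_t+\lambda\nabla\mathcal G(\varphi;z_t).$$
Let $\tau\le\infty$ be the step at which it stops.

Almost surely there is a unique literal with $z_t(l)=\mathcal G(\varphi;z_t)$. The update *raises* this literal: it adds $\lambda$ to $\mu(l)$ and changes no other proposition. Multiplying $\epsilon$, $\lambda$ and $\mu_1$ by the same positive constant leaves $\tau$ unchanged.

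**Definition 1 (Completeness).** A start is *admissible* if every proposition can take both signs in $z_1$. For given noise and learning rate, GT is *complete* on a class of formulas if $\tau<\infty$ almost surely for every satisfiable formula in the class and every admissible start.

Throughout, $\epsilon$ has a symmetric log-concave density. We write $Q(x)=P(\epsilon>x)$. A literal can only be raised when it is false in the sample, so in state $\mu$
$$P(l\text{ is raised})\le Q(\mu(l)).\tag{1}$$

Suppose the noise is unbounded. Then every start is admissible, and $H=-\log Q$ is convex (Bagnoli and Bergstrom 2005), with $H(0)=\log 2$. The hazard rate $h=H'$ is therefore nondecreasing. Put $\gamma=h(0)>0$. For $x,y\ge0$ and $\theta\in[0,1]$, convexity gives
$$Q(x)\le e^{-\gamma x},\qquad Q(x+y)\le 2Q(x)Q(y),\tag{2}$$
$$H(\theta x)\le\theta H(x)+\log2,\qquad H((1+\theta)x)\le H(x)+\theta H(2x).\tag{3}$$
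Let $c_0=P(|\epsilon|<1)=1-2Q(1)$. The density is nonincreasing on $[0,\infty)$. Hence every unit interval $I$ at distance at most $d$ from zero satisfies
$$P(\epsilon\in I)\ge Q(d)-Q(d+1)\ge c_0Q(d).\tag{4}$$

**Definition 2 (Tails).** Unbounded noise is *thin* if $H(2x)/H(x)\to\infty$ as $x\to\infty$. It is *doubling* if there is a constant $D$ with $H(2x)\le DH(x)$ for all $x\ge0$.

Noise with bounded hazard rate is doubling, since $H$ then grows linearly.

## 3 Related Work

The closest work is that of Daniele and van Krieken (2025). They prove that one sample of GT satisfies the formula with probability equal to the current weighted model count. This concerns a single step, and does not say how that probability evolves under the updates. GT has since been used for rule learning (Bizzaro and Daniele 2025). We know of no earlier theorem on its completeness over all formulas.

For a different relaxation, the expected number of violated clauses, Karalias et al. (2026) give sufficient conditions for projected gradient descent to find a solution. They also show that symmetric starts can trap it. Our positive results need no condition on the formula, and our traps survive fresh noise of full support at every step. Li and Hu (2026) study whether stochastic subgradient descent avoids repulsive points. They obtain a counterexample for bounded noise and avoidance for Gaussian noise, which is the reverse of the ordering found here.

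Our notion of completeness is that of Hoos (1999), who decided it for several local search algorithms for SAT. Similar questions have been studied for simulated annealing (Hajek 1988), the cross-entropy method (Costa, Jones, and Kroese 2007) and the two-armed bandit algorithm (Lamberton, Pagès, and Tarrès 2004). These works show that exploration can die out too quickly, depending on a temperature or step-size schedule. Here both the noise and the step size are constant, and the shape of the noise decides the outcome.

Our proofs use autarkies, due to Monien and Speckenmeyer (1985), together with standard level-crossing and Lyapunov arguments.

## 4 Completeness under light tails

In this section, we show that bounded and thin noise always succeed. We first simplify the formula and identify samples that send the gradient to a chosen literal.

De Morgan's laws and distributivity hold for $-,\min,\max$, so every formula has the same Gödel function as some CNF. Deleting tautological, repeated and subsumed clauses preserves $\min(\mathcal G,0)$, and hence preserves the run. We call the result *reduced*, and assume in this section that $\varphi$ is reduced. This transformation is used only in the analysis. If no clause remains, then $\tau=1$.

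**Lemma 1.** *Let $C$ be a clause of a reduced CNF $\varphi$, and let $l\in C$. Suppose that $z(l)<0$, that $z(l')<z(l)$ for the other literals $l'\in C$, and that $|z(p)|<|z(l)|$ for the propositions $p$ of $\varphi$ that do not occur in $C$. Then $\mathcal G(\varphi;z)=z(l)$.*

*Proof.* The value of $C$ is $z(l)$. Every other clause has a literal that is not in $C$. This literal either negates a literal of $C$ or belongs to a proposition outside $C$. In both cases its value exceeds $z(l)$. ∎

### 4.1 Bounded noise

**Theorem 1.** *If the noise is bounded, then $\mathbb E\tau<\infty$ for every satisfiable formula, every $\lambda>0$ and every admissible start.*

*Proof.* Rescale so that the support is $[-1,1]$. In state $\mu$, every nonempty open subset of $\mu+(-1,1)^n$ is sampled with positive probability. Call $p$ *frozen* if $|\mu(p)|\ge1$. Initially nothing is frozen.

**An invariant:** Every frozen $p$ satisfies $\big||\mu(p)|-\lambda\big|<1$. Indeed, by (1) a literal is raised only if $\mu(l)<1$. If it was unfrozen and becomes frozen, its new value is positive and at distance less than $1$ from $\lambda$. If it was frozen, its new value is $\lambda-|\mu(l)|\in(-1,1)$.

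The reachable states therefore form a bounded subset of $\mu_1+\lambda\mathbb Z^n$, so there are finitely many.

**Progress:** Fix a solution $\omega\in\{-1,1\}^n$ and a reachable state. We show that, with positive probability, the next step stops or raises a literal true in $\omega$.

By the invariant, for small $\delta<\lambda/2$ the set $\mu+(-1,1)^n$ contains the following open box. Frozen propositions keep their signs and have magnitudes in $(\lambda-\delta,\lambda+\delta)$. Unfrozen propositions range over $(-\delta,\delta)$.

Suppose first that some clause consists of frozen false literals. It contains a literal $l$ true in $\omega$. The hypotheses of Lemma 1 for $l$ hold on a nonempty open part of the box, so $l$ can be raised.

Otherwise, substitute the frozen signs into $\varphi$ and reduce. This gives a CNF $\varphi'$ on the unfrozen propositions, with no empty clause. On the box, $\varphi$ and $\varphi'$ have the same value of $\min(\mathcal G,0)$. If $-\omega$ satisfies $\varphi'$, the run can stop. If it does not, some clause of $\varphi'$ has all its literals true in $\omega$. Lemma 1, applied to $\varphi'$, shows that one of them can be raised.

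**Conclusion:** Raising a literal true in $\omega$ increases $\langle\mu,\omega\rangle$ by $\lambda$. This cannot continue indefinitely in a finite state space. Stopping is thus reachable from every state of a finite Markov chain, and $\mathbb E\tau<\infty$. ∎

**Remark 1.** Admissibility is needed. Take $a\land(\lnot a\lor\lnot w)$, noise on $[-1,1]$, $\mu_1(a)=0$ and $\mu_1(w)>3+\lambda$. Then $|z(a)|<2+\lambda<z(w)$ at all times, so $w$ never moves.

### 4.2 Unbounded noise

The state space is now infinite. We show that very false literals recover faster than they are created, provided their clause has no very true literal.

**Definition 3 (Depth).** For $B\ge0$, a clause is *$B$-live* in state $\mu$ if all its literals satisfy $\mu(l)\le B$. The *depth* $d_B(\mu)$ is the maximum of $-\mu(l)$ over the literals of $B$-live clauses, or $-\infty$ if there are none. A literal of a $B$-live clause attaining the maximum is a *witness*.

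**Lemma 2.** *Let the noise be unbounded. Suppose that it is thin, or that $\varphi$ is a 2-CNF and $h$ is unbounded. For all $B\ge0$ and $\delta>0$ there is $B'>B$ with the following property. Whenever $M=d_B(\mu)>B'$, each witness is raised with probability at least $Q(M-\lambda)/\delta$.*

*Proof.* Let $l$ be a witness in a live clause $C$, with $M>B$. All propositions of live clauses satisfy $|\mu(p)|\le M$. For $1\le y\le M$, consider the event that:

- $z(l)\in(-y-1,-y)$, and $z(l')<-y-1$ for the other $l'\in C$;
- every proposition $p$ outside $C$ keeps the sign of $\mu(p)$, where zero counts as positive;
- every such $p$ with $|\mu(p)|\le M$ also satisfies $|z(p)|<y$.

A clause that is not live has a literal of value above $B$ in $\mu$. This literal is not in $C$. It is true in $z$, either because its negation is in $C$ or because it keeps its sign. Lemma 1, applied to the live clauses, now shows that $l$ is raised. By (4), the event has probability at least
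$$q=\big(c_0Q(M-y)\big)^n\,Q(y+1+B)^{|C|-1}.$$
It suffices to choose $y$ so that $q/Q(M-\lambda)\to\infty$ as $M\to\infty$.

**Thin noise:** Take $y=M/2$, and put $x=(M-\lambda)/2$ and $b=B+1+\lambda/2$. Then $q\ge c_0^n e^{-2nH(x+b)}$, while $Q(M-\lambda)=e^{-H(2x)}$. By (3),
$$H(x+b)\le H(x)+(b/x)H(2x)=o(H(2x)).$$

**Width two:** Take $y=M-B-\lambda-2$. For a constant $c>0$,
$$q\ge c\,Q(M-\lambda-1)\ge c\,e^{h(M-\lambda-1)}Q(M-\lambda),$$
and $h$ tends to infinity. ∎

**Theorem 2.** *Under the hypotheses of Lemma 2, if $\varphi$ is satisfiable then $\mathbb E\tau<\infty$ for every $\lambda>0$ and every start.*

*Proof.* Let $\delta=1/(4n(n+1))$ and $B_0=\|\mu_1\|_\infty$. For $0\le j\le n$, let $B_{j+1}$ be the number $B'$ that Lemma 2 gives for $B_j$ and $\delta$. A state is *$j$-bad* if $d_{B_j}(\mu)>B_{j+1}$. It is *good* if it is not $j$-bad for any $j$.

**Good states can succeed:** One of the $n+1$ intervals $(B_j,B_{j+1}]$ contains no magnitude $|\mu(p)|$. Fix this $j$, and call $p$ *large* if $|\mu(p)|>B_j$.

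In a good state, every clause that mentions a large proposition has a large true literal. Otherwise it would be $B_j$-live and contain a literal below $-B_{j+1}$. The signs of the large propositions thus form an autarky: they satisfy every clause they touch.

Completing these signs with the values of any solution gives a solution. It is sampled with probability at least $\rho=Q(B_n)^n$. Hence the expected number of steps taken from good states is at most $1/\rho$.

**Bad states are rare:** Fix $T$, and count only steps $t\le\min(\tau,T)$. Let $S$ be their expected number. Let $S(l,u)$ be the expected number with $\mu_t(l)=u$. Let $S_j(l,M)$ be the expected number that are $j$-bad with witness $l$ and depth $M$.

For $M>B_{j+1}$, the value $\mu(l)$ starts above $-M$ and moves by $\pm\lambda$. It therefore moves from $-M$ to $\lambda-M$ at most as often as it makes the opposite move. The opposite move raises $\lnot l$ from the value $M-\lambda$. Taking expectations, Lemma 2 and (1) give
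$$S_j(l,M)\,Q(M-\lambda)/\delta\le S(l,\lambda-M)\,Q(M-\lambda).$$
Cancel $Q(M-\lambda)$ and sum over $M$, $l$ and $j$. The expected number of bad steps is at most $2n(n+1)\delta S=S/2$.

Thus $S\le S/2+1/\rho$. Letting $T\to\infty$ gives $\mathbb E\tau\le2/\rho$. ∎

## 5 Horn traps for doubling noise

In this section, the noise is doubling. We construct formulas on which the gradient keeps reinforcing wrong values while the clauses that would correct them stay hidden.

### 5.1 The construction

Let $s\in\{1,2\}$, $r\ge2$ and $N\ge1$. The formula $\varphi_{s,r,N}$ has *gates* $a_1,\dots,a_s$, *climbers* $w_1,\dots,w_r$ and $N$ *guards*. Its clauses are
$$a_j,\qquad \lnot a_1\lor\dots\lor\lnot a_s\lor\lnot p,\qquad \lnot p\lor w_i\quad(p\ne w_i),$$
for all $i$ and $j$, where $p$ ranges over climbers and guards. This is a Horn $(s+1)$-CNF. Its unique solution, which unit propagation finds, makes the gates true and everything else false.

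Put $A=\min_j z(a_j)$ and $L=\min_i z(w_i)$. Let $U$ be the largest sampled value of a climber or guard. After adding the harmless tautologies $\lnot w_i\lor w_i$, the Gödel value is
$$\min\big\{A,\ \max\{-U,\ \min(-A,L)\}\big\}.$$

**Definition 4 (Escape).** A step is an *escape* if $U\le\max(A,-L)$. It is a *near-escape* if $U'\le\max(A,-L)$, where $U'=\max_i z(w_i)$.

Every escape is a near-escape. At a step that is not an escape, the Gödel value is $\min(-|A|,L)$. This is the value of the unsatisfiable formula
$$\psi=\Big(\bigwedge_j a_j\Big)\land\lnot\Big(\bigwedge_j a_j\Big)\land\bigwedge_i w_i.$$

On $\psi$, GT never stops and behaves as follows. If $L>-|A|$, the gate attaining $A$ moves up when $A<0$ and down when $A>0$. Otherwise the climber attaining $L$ moves up.

We run GT on both formulas with the same noise, keeping the guards at their initial values in the run on $\psi$. The two runs agree until the first escape, and the run on $\varphi_{s,r,N}$ cannot stop earlier.

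**Lemma 3.** *Let $\mathcal T$ be an almost surely finite set of times determined by the noise on gates and climbers. With positive probability, the run on $\psi$ has no escape in $\mathcal T$. From the zero start, this probability tends to one as $N\to\infty$.*

*Proof.* Condition on the noise of gates and climbers. It suffices that, at each $t\in\mathcal T$, some guard exceeds the fixed number $\max(A_t,-L_t)$. The noise on guards is independent and unbounded, so this has positive conditional probability. From the zero start, the conditional probability tends to one, and dominated convergence applies. ∎

### 5.2 The run without escapes

For $t\ge2$, define $R_t$ by $Q(R_t)=1/t$. This is roughly the largest noise value seen by time $t$. We have $R_t\to\infty$. Since $h\ge\gamma$ on $[0,\infty)$, we also have $R_t=O(\log t)$ and $R_{2t}-R_t=O(1)$. For $0<\eta<1$, doubling gives
$$H(\eta R_t)\ge c_\eta\log t,\qquad c_\eta=D^{-\lceil\log_2(1/\eta)\rceil}.\tag{5}$$

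The next result says that the climbers keep up with $R_t$ while the gates stay far behind.

**Proposition 1.** *For every $\lambda>0$ and every start, the run on $\psi$ almost surely satisfies*
$$\max_j|\mu_t(a_j)|=o(R_t),\qquad \min_i\mu_t(w_i)\ge(1-o(1))R_t.$$

*Proof.* Let $b=\|\mu_1\|_\infty$. Climbers never move down, so at each step $L>-b$ with probability at least $2^{-r}$, independently of the noise on gates.

Fix $\eta\in(0,1/4)$, let $T$ be large, and put $M=\eta R_T$. Let $\sigma$ be the first time at which some gate has $|\mu_t(a_j)|>2M$. Let $X_t$ be one of the $2s$ processes $\pm\mu_t(a_j)$. By symmetry we take $j=1$. Set
$$K=4\lambda/c_\eta,\qquad \xi=\tfrac12 e^{-KH(M)/M}.$$

We first prove the following claim for all large $T$. *If $t<\sigma$ and $X_t=u\in[M,2M]$, then the conditional probability that the next move of $X$ is an increase, made at a step before $\sigma$, is at most $\xi$.*

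**The claim for $X=-\mu(a_1)$, and for $s=1$:** Take $X=-\mu(a_1)$. At any step with $X=u$, let $\pi$ be the probability that $z(a_2)>0$, with $\pi=1$ if $s=1$. An increase requires $A>0$, which has probability $Q(u)\pi$. A decrease occurs if $z(a_1)<-u$, $z(a_2)>0$ and $L>-b$, which has probability at least $2^{-r-1}\pi$.

Hence the next move is an increase with probability at most $2^{r+1}Q(M)$. This is below $\xi$ for large $M$. For $s=1$, the case $X=\mu(a_1)$ is symmetric.

**The claim for $X=\mu(a_1)$ and $s=2$:** Choose a constant $B\ge\max(2b,\lambda)$ with $(r+2)Q(B/2-b)\le1/4$. Consider the steps until $X$ moves or $\sigma$ is reached. Call such a step *low* if $\mu(a_2)<-B$, and *high* otherwise.

At a high step, $X$ decreases if $L>-b$ and, for some integer $k\in[b+1,u]$, we have $z(a_1)\in(k-1,k)$ and $z(a_2)>k$. By (4), this has probability at least
$$q=2^{-r}c_0\sum_{b+1\le k\le u}Q(u-k)\,Q(k+B).$$
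The expected number of high steps is thus at most $1/q$.

At a low step, with probability at least $3/4$, the gate $a_2$ is the only gate or climber sampled below $-B/2$. It then moves up. So $Y=\max(0,-\mu(a_2))$ has drift at most $-\lambda/2$ at low steps, and at most $\lambda$ at high steps. Since $Y\ge0$ and initially $Y\le2M$, the expected number of low steps is at most $4M/\lambda+2/q$.

By (1), each step increases $X$ with probability at most $Q(u)$. The probability in the claim is therefore at most
$$4MQ(M)/\lambda+3Q(u)/q.$$
The first term is $o(\xi)$, because $H(M)\ge\gamma M$. We check that the second is also $o(\xi)$, uniformly in $u$.

- If $h$ is bounded, then $\xi$ is bounded away from zero. By (2), each summand in $q$ is at least $Q(u+B)/2$, which is at least a constant times $Q(u)$. Hence $Q(u)/q=O(1/M)$.
- If $h$ is unbounded, keep one summand, with a fixed $k\ge\max(b,KD)+1$. For $M\ge2k$ this gives $Q(u)/q=O(e^{-kh(M/2)})$. For large $M$ we have $H(M)\le DH(M/2)\le DM\,h(M/2)$, so $\xi\ge\frac12e^{-KDh(M/2)}$. Finally, $h(M/2)\to\infty$.

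This proves the claim.

**The gates stay small:** Let $J(u)\le T$ be the expected number of increases of $X$ from level $u$ at steps $t<\min(\sigma,T)$. Since $X_1<M$, a visit to $u\in[M,2M]$ begins with an arrival from below or from above. Each arrival from above follows a distinct increase from $u$. The claim therefore gives
$$J(u)\le\xi\big(J(u-\lambda)+J(u)\big),\qquad\text{so}\qquad J(u)\le2\xi J(u-\lambda).$$
To exceed $2M$, the process must pass all its levels in $[M,2M]$. There are at least $M/(2\lambda)$ of them. By (5),
$$P(\sigma\le T)\le2sT\,e^{-KH(M)/(2\lambda)}\le4/T.\tag{6}$$

**The climbers rise:** Consider a step $t<\sigma$ with $\mu_t(w_i)\le(1-4\eta)R_T$. The climber $w_i$ moves up if $z(w_i)<-2M-1$ and the noise on all other gates and climbers has magnitude below $1$. For large $T$, by (3), this has probability at least
$$c_0^{r+s}\,Q((1-\eta)R_T)\ge\tfrac12c_0^{r+s}\,T^{\eta-1}.$$
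Only $O(\log T)$ such moves are possible, so the expected number of such steps is $O(T^{1-\eta}\log T)$. Markov's inequality gives
$$P\big(\sigma>T,\ \mu_T(w_i)\le(1-4\eta)R_T\big)=O(T^{-\eta}\log T).\tag{7}$$

**Conclusion:** The bounds (6) and (7) are summable over powers of two, so the Borel–Cantelli lemma applies. Intermediate times are covered because climbers are monotone and $R_{2T}/R_T\to1$. As $\eta$ can be arbitrarily small, the proposition follows. ∎

### 5.3 Clauses of width three

With two gates, near-escapes occur only finitely often.

**Theorem 3.** *For every doubling noise there is an $r$, depending only on $D$, with the following property. For every $\lambda>0$, every $N\ge1$ and every start, GT on $\varphi_{2,r,N}$ has $P(\tau=\infty)>0$. From the zero start, $P(\tau=\infty)\to1$ as $N\to\infty$.*

*Proof.* Let $\eta=1/(18D)$ and $r\ge2/c_\eta$. In the run on $\psi$, call $t$ *typical* if all gates satisfy $|\mu_t(a_j)|\le\eta R_t$ and all climbers satisfy $\mu_t(w_i)\ge(1-\eta)R_t$. By Proposition 1, almost surely all large times are typical.

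Put $y=(1-2\eta)R_t$. A near-escape requires $U'\le y$, or $A\ge y$, or $L\le-y$. At a typical time its conditional probability is therefore at most
$$Q(\eta R_t)^r+Q((1-3\eta)R_t)^2+r\,Q(3R_t/2).$$

The first term is at most $t^{-2}$ by (5). For the second, put $x=(1-3\eta)R_t$. Then $R_t\le(1+6\eta)x$, and (3) gives
$$\log t=H(R_t)\le(1+6\eta D)H(x)=\tfrac43H(x).$$
So the second term is at most $t^{-3/2}$. The third is at most $r(2/t)^{3/2}$, by (3) with $\theta=2/3$.

These bounds are summable, so almost surely there are only finitely many near-escapes. Apply Lemma 3 to their times. If none of them is an escape, the two runs agree forever and $\tau=\infty$. ∎

**Remark 2.** On the event just constructed, $\mu_t(w_i)\to+\infty$ for all $i$, although every $w_i$ is false in the solution. Gradient ascent thus drives the weighted model count to zero. The constant $D$ is invariant under rescaling, so the same formula is a trap for every noise scale and every learning rate.

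### 5.4 Clauses of width two

With one gate we cannot rule out escapes in this way. Instead we show that, when $h$ is bounded, they are too rare to undo the climb.

**Theorem 4.** *Suppose the noise is unbounded and $h$ is bounded. For every $\lambda>0$ there is an $r$ such that GT on $\varphi_{1,r,N}$ has $P(\tau=\infty)>0$ for every $N\ge1$ and every start. From the zero start, $P(\tau=\infty)\to1$ as $N\to\infty$.*

*Proof.* Rescale so that $h\le1$. Then $Q(x+y)\ge e^{-y}Q(x)$ for all $x$ and all $y\ge0$. Write $\alpha=\mu(a_1)$ and $m=\min_i\mu(w_i)$, and define
$$F=\sum_ie^{-\mu(w_i)},\qquad W=e^{-m}Q(m),\qquad g=e^{4|\alpha|},\qquad V=F+\theta gW.$$

To fix the constants, let $c_1=(1-e^{-4\lambda})/2$, and choose $B\ge\lambda$ with $2Q(B)e^{4\lambda}\le c_1$. Then set
$$c_2=\tfrac12c_0^2e^{-B-1}(1-e^{-\lambda}),\qquad\theta=c_2e^{-4(B+\lambda)},\qquad\beta=\tfrac12\theta c_1e^{-\lambda}.$$
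None of these depends on $r$.

We bound the drift of $V$ for the run on $\varphi_{1,r,N}$ in the region $\Omega=\{m\ge m_0,\ |\alpha|\le m/2\}$. Here $m_0>0$ is a large constant, chosen after $r$ and independently of $N$. A successful step is regarded as leaving the state unchanged.

**Escapes are rare:** Let $\epsilon^*$ be the maximum of $r$ independent noise terms. Let $\chi(y)=2Q(y)$ for $y\ge0$, and $\chi(y)=e^{-y}$ for $y<0$. By (2) and $h\le1$,
$$P(U'\le A)\le\mathbb E\,Q(m-\alpha+\epsilon^*)\le e^{|\alpha|}Q(m)\,\mathbb E\chi(\epsilon^*).$$
Since $P(\epsilon^*<-y)\le e^{-\gamma ry}$ for $y\ge0$, the last expectation is finite once $\gamma r>1$. The function $\chi$ decreases to zero, so the expectation tends to zero as $r\to\infty$. Fix $r\ge1+1/\gamma$ for which it is at most $\beta/2$.

If $U'\le-L$, then either $L\le-m/2$, or both $L\le0$ and $U'\le m/2$. Hence
$$P(U'\le-L)\le rQ(3m/2)+rQ(m)Q(m/2)\le3rQ(m)Q(m/2).$$
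For large $m_0$, an escape therefore has probability at most $\beta gQ(m)$.

**Drift of $F$:** Only an escape can increase $F$, and it does so by at most $e^{\lambda-m}$.

Suppose $|\alpha|\le B$, and let $\mu(w_i)=m$. Consider the event that $z(w_i)\in(-B-2,-B-1)$, that $|z(a_1)|<B+1$, and that all other climbers exceed $B+2$. On this event there is no escape and $w_i$ moves up, which lowers $F$ by $(1-e^{-\lambda})e^{-m}$. For large $m_0$, the event has probability at least $\frac12c_0^2e^{-B-1}Q(m)$. Thus
$$\mathbb E\,\Delta F\le\big(e^\lambda\beta g-c_2\mathbf 1_{|\alpha|\le B}\big)W.\tag{8}$$

**Drift of $gW$:** One step moves at most one proposition, so it multiplies $gW$ by at most $e^{4\lambda}$.

Suppose $|\alpha|>B$. If $z(a_1)$ has the sign of $\alpha$ and $z(a_1)<3m/4<L$, there is no escape and the gate moves toward zero. This multiplies $gW$ by $e^{-4\lambda}$. For large $m_0$, the event fails with probability at most $Q(B)+(r+1)Q(m/4)\le2Q(B)$. The expected factor is then at most $1-c_1$. Including the case $|\alpha|\le B$, we obtain
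$$\mathbb E\,\Delta(gW)\le\big(e^{4(B+\lambda)}\mathbf 1_{|\alpha|\le B}-c_1g\big)W.\tag{9}$$

**Small $V$ makes success unlikely:** By (8) and (9), $\mathbb E\,\Delta V\le-\frac12\theta c_1W$ in $\Omega$. Hence $V$, stopped at success or on leaving $\Omega$, is a nonnegative supermartingale.

Outside $\Omega$ we have $V\ge V_*=\min(e^{-m_0},\theta/2)$. Indeed, either $m<m_0$ and $F\ge e^{-m_0}$, or $g\ge e^{2m}$ and $W\ge e^{-2m}/2$. From a state of value $V$, the probability of leaving $\Omega$ is therefore at most $V/V_*$.

A step in $\Omega$ succeeds only if all climbers are sampled false. This has probability at most $Q(m)^r\le W$, because $\gamma(r-1)\ge1$. By the drift bound, the expected sum of $W$ over the steps before stopping is at most $2V/(\theta c_1)$. So from every state,
$$P(\tau<\infty)\le\Gamma V,\qquad\Gamma=1/V_*+2/(\theta c_1).$$

**Reaching small $V$:** Along the run on $\psi$, Proposition 1 gives $V\le re^{-m}+\theta e^{4|\alpha|-m}\to0$ almost surely. For $\zeta\in(0,1)$, let $\nu$ be the first time at which $\Gamma V\le\zeta$ in that run. By the strong Markov property,
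$$P(\tau=\infty)\ge(1-\zeta)\,P(\text{no escape before }\nu).$$
Both assertions follow from Lemma 3, since $\zeta$ is arbitrary. ∎

## 6 Consequences for the choice of noise

The four theorems combine into the following classification.

**Corollary 1.** *Fix symmetric log-concave noise and any $\lambda>0$.*

1. *GT is complete on 2-CNF if and only if the noise is bounded or its hazard rate is unbounded.*
2. *Suppose $\Lambda=\lim_{x\to\infty}H(2x)/H(x)$ exists, possibly infinite, and set $\Lambda=\infty$ for bounded noise. Then GT is complete on all formulas if and only if $\Lambda=\infty$. The same criterion decides completeness on Horn 3-CNF.*

*In all these cases of completeness, the expected number of steps is finite.*

*Proof.* Part 1 follows from Theorems 1, 2 and 4. For part 2, a finite limit implies doubling, because $H$ is continuous and at least $\log2$ on $[0,\infty)$. Now apply Theorems 1, 2 and 3. ∎

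**Logistic and uniform distributions.** The two distributions used by Daniele and van Krieken lie at opposite ends of the classification. Uniform noise is complete on all formulas. The logistic hazard rate is the sigmoid, which is bounded, so logistic noise fails already on 2-CNF. This agrees with their experimental ranking, although it does not by itself explain behavior under a finite budget.

**Gaussian distribution.** Here $h$ is unbounded and $\Lambda=4$, so completeness holds at width two and fails at width three. The same is true of every density proportional to $e^{-|x|^\kappa}$ with $\kappa>1$, for which $\Lambda=2^\kappa$.

**A complete distribution of full support.** The density proportional to $e^{-\cosh x}$ is smooth, log-concave and thin. It never assigns probability zero to an assignment, and it makes GT complete from every start in $\mathbb R^n$.

## 7 Conclusions and Future Work

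We determined when the noise in the Gödel Trick guarantees that a solution is eventually found. Full support is neither necessary nor sufficient. For log-concave noise with a regular tail, the deciding factor is whether any fixed number of deviations of size $M/2$ is eventually more likely than one deviation of size $M$.

Two classes of noise remain open. The first consists of log-concave distributions for which $H(2x)/H(x)$ is unbounded without tending to infinity. We have settled these only on 2-CNF. The second consists of heavy-tailed distributions such as the Cauchy, to which the convexity estimates of Section 2 do not apply.

### 7.1 Limitations

We analyze plain gradient ascent with a constant learning rate and one parameter per proposition. Momentum, which the original experiments tune, and parameters shared through a neural network are not covered. Our bounds on the expected time are finite but very large, and the sizes of the traps are not optimized. Finally, the traps rely on truth values growing without bound. For unbounded noise, clipping the truth values to a fixed box restores completeness, since every sample then succeeds with probability bounded away from zero.

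## References

Bagnoli, M., and Bergstrom, T. 2005. Log-concave probability and its applications. *Economic Theory* 26:445–469.

Bizzaro, D., and Daniele, A. 2025. Logic of Hypotheses: from zero to full knowledge in neurosymbolic integration. arXiv:2509.21663.

Costa, A.; Jones, O. D.; and Kroese, D. 2007. Convergence properties of the cross-entropy method for discrete optimization. *Operations Research Letters* 35:573–580.

Daniele, A., and van Krieken, E. 2025. Gradient-based optimization on Gödel logic as discrete local search. arXiv:2503.01817.

Hajek, B. 1988. Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13:311–329.

Hoos, H. H. 1999. On the run-time behaviour of stochastic local search algorithms for SAT. In *Proceedings of AAAI*.

Karalias, N.; Peltonen, S.; Kostin, N.; and Jegelka, S. 2026. On the fundamentals of gradient-based SAT solvers. arXiv:2612.02804.

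Lamberton, D.; Pagès, G.; and Tarrès, P. 2004. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability* 14:1424–1454.

Li, S., and Hu, J. 2026. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777.

Monien, B., and Speckenmeyer, E. 1985. Solving satisfiability in less than $2^n$ steps. *Discrete Applied Mathematics* 10:287–295.
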